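# Exact Antithetic Couplings for Proximal Sampling Oracles and Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many draws from a density proportional to $\exp(-\|y-u\|^2/(4\eta)-g(y))$ on $\mathbb R^d$ must be coupled for their average to equal the mean almost surely. For convex $M$-Lipschitz $g$, we prove that the worst-case answer has order $1+(\eta M^2)^{1/3}$ in every dimension, and that three draws suffice when $\eta M^2$ is small. For an arbitrary log-concave distribution, we show that the answer lies between $\alpha+1$ and $\alpha+O(\log(d+\alpha))$, where $\alpha$ measures its asymmetry in convex order. The proofs combine correlated stochastic localization processes with a duality argument that removes their failure probability.

## 1 Introduction

Antithetic sampling [1] reduces Monte Carlo error by coupling draws so that their fluctuations offset one another. In the ideal case the draws have a constant sum, and averaging over them integrates every affine function exactly. A symmetric distribution achieves this with two draws. Without symmetry, and especially in high dimension, it is not clear that any finite number will do.

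An antithetic coupling plays a central role in the work of Mou, Flammarion, Wainwright and Bartlett [2] on composite densities $\pi\propto e^{-f-g}$, where $f$ is smooth and $g$ is convex and $M$-Lipschitz. Their algorithm calls a proximal sampling oracle, which draws from

$$\nu_{\eta,g,u}(dy)\propto\exp\Big(-\frac{\|y-u\|^2}{4\eta}-g(y)\Big)dy. \tag{1}$$

To bound the rejection probability, they couple two draws so that the midpoint lies within $O(\eta M)$ of $u$ [2, Lemma 4 of the arXiv version]. This cancellation is approximate, and its error reaches the noise scale $\sqrt\eta$ once $\eta M^2$ is of order one.

We ask whether more draws can cancel *exactly*, and how many are needed. The worst-case number turns out to have order $1+(\eta M^2)^{1/3}$, independently of the dimension. We also treat all log-concave distributions, including (1) with non-Lipschitz $g$. For these, an elementary necessary condition is sufficient up to logarithmically many additional draws.

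### 1.1 Related work

**Composite sampling:** The mixing guarantee of [2] was improved by Lee, Shen and Tian [3] and by Liu and Chewi [4]. Those works use the oracle (1), but do not pursue the antithetic coupling.

**Complete mixability:** Laws admitting a constant-sum coupling are called completely mixable [5]. On the line, the property is understood for monotone [5], symmetric unimodal [6] and concave [7] densities. In $\mathbb R^d$, the results we know of rest on special structure, as for Gaussian and elliptical laws [8, 9]. Wang [10, Section 2.5] notes how little is known in this setting. We are not aware of an earlier finite bound for the family (1), or of a criterion covering multivariate log-concave laws.

**Sums of dependent vectors:** Building on Song [11], Hua, Song and Tudose [12] proved that a vector dominated in convex order by a standard Gaussian is a sum of three standard Gaussians. Lemma 1 below adapts their softmax construction of log-concave conditional laws [12, Proposition 3.3].

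**Stochastic localization:** We use Eldan's process [13] with a covariance-dependent control, as Eldan, Mikulincer and Zhai [14] did to study independent sums. Our single-process estimates adapt arguments of Klartag [15] and Guan [16]. Their constants are universal because of the recent proof of the KLS conjecture [17, 18]. We also adapt the intrinsic-dimension matrix Chernoff method [19] to dependent summands.

**Basic definitions and notation:** Log-concave laws are assumed to have densities. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal L(X)$ for the law of $X$. The relation $X\le_{cx}Y$ means that $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for all convex $\Phi$. For centered vectors, it suffices to test $\Phi\ge0$ with $\Phi(0)=0$. The letters $c,C$ denote positive universal constants, and $\varepsilon\in(0,1)$ throughout.

## 2 Antithetic couplings

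### 2.1 The normalized oracle

Let $\mathcal O_m$ be the class of laws with density proportional to $\exp(\langle\theta,x\rangle-\|x\|^2/2-g(x))$, where $\theta\in\mathbb R^d$ and $g$ is convex and $m$-Lipschitz. This class is closed under translation. After rescaling, the law (1) belongs to it with $m=\sqrt{2\eta}\,M$.

### 2.2 Mixability and asymmetry

**Definition 1.** A law $\nu$ with mean $\bar x$ is *$(k,\varepsilon)$-mixable* if some coupling of $X_1,\dots,X_k\sim\nu$ satisfies $\sum_iX_i=k\bar x$ with probability at least $1-\varepsilon$. It is *$k$-mixable* if this holds with probability one.

**Definition 2.** The *asymmetry* of $\nu$ is

$$\alpha(\nu):=\inf\{a\ge1:\ -(X-\bar x)/a\le_{cx}X-\bar x\}\in[1,\infty],\qquad X\sim\nu.$$

Both notions are affine invariant. The relation in Definition 2 is preserved when $a$ increases, and by Fatou's lemma it holds at $a=\alpha(\nu)$ when this is finite. If $k$ centered copies sum to zero, then $-X_1/(k-1)$ is the average of the others. Jensen's inequality therefore gives

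$$\nu\text{ is $k$-mixable}\quad\Longrightarrow\quad k\ge\alpha(\nu)+1. \tag{2}$$

## 3 Main results

Section 3.1 states the results, Section 3.2 gives the examples that show sharpness, and Section 3.3 outlines the proofs.

### 3.1 Statement of the main results

**Theorem 1.** *Let $d\ge1$ and $m\ge0$.*

*(a) Every $\nu\in\mathcal O_m$ is $k$-mixable for all $k\ge C(1+m^{2/3})$.*

*(b) If $m\le c$, then every $\nu\in\mathcal O_m$ is $k$-mixable for all $k\ge3$.*

*(c) If $m\ge27$, then some $\nu\in\mathcal O_m$ is not $k$-mixable for any $k<m^{2/3}/4$.*

Part (b) covers the regime of small $\eta M^2$ in which the analysis of [2] operates. Three is optimal there, since two draws cancel only for symmetric laws.

**Theorem 2.** *Let $\nu$ be log-concave on $\mathbb R^d$, with $\alpha=\alpha(\nu)$. Then $\nu$ is not $k$-mixable for $k<\alpha+1$, and it is $k$-mixable for every integer*

$$k\ge\alpha+C\log(d+\alpha).$$

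*In particular, $\nu$ is $k$-mixable for some $k$ if and only if $\alpha<\infty$.*

**Corollary 1.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $g$ be convex and $M$-Lipschitz. Then $\pi\propto e^{-f-g}$ is $k$-mixable for all*

$$k\ge C\Big(\sqrt{L/\mu}+(M^2/\mu)^{1/3}+\log d\Big).$$

*Each of the first two terms is necessary in the worst case.*

For instance, when $L$ and $\mu$ are constants and $M\asymp\sqrt d$, the worst-case number of draws has order $d^{1/3}$.

### 3.2 Examples

Mixability passes to marginals. The one-dimensional examples below therefore extend to any dimension by appending Gaussian coordinates.

**The Laplace prior:** This example proves Theorem 1(c). Put $b=m^{1/3}\ge3$ and

$$U(x)=x^2/2+m|x|-(m-b)x.$$

Then $U(x)=x^2/2+bx$ for $x>0$, and $U(x)\ge m|x|$ for $x<0$. The law proportional to $e^{-U}$ has mean at most $1/b$.

Suppose that $k\le b^2/2$ copies have a constant sum. That sum is at most $b/2$, so $X_1\ge b$ forces $X_i\le-b/(2k)$ for some $i$. Since $U(b+1/b)\le2b^2$, a union bound gives

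$$\frac{e^{-2b^2}}b\le\int_b^\infty e^{-U}\le k\int_{-\infty}^{-b/(2k)}e^{-U}\le\frac{e^{-b^4/(2k)}}b.$$

Hence $k\ge b^2/4$.

**Ill-conditioned potentials:** Take $f(x)=(x_+^2+\kappa x_-^2)/2$ and $g=0$. The log-Laplace transform is asymptotic to $\theta^2/2$ at $+\infty$ and to $\theta^2/(2\kappa)$ at $-\infty$. Exponential test functions give $\alpha\ge\sqrt\kappa$, so (2) requires $k>\sqrt\kappa$.

**Lasso and group Lasso:** If $g$ is a sum of $\lambda$-Lipschitz convex functions of disjoint blocks, the blocks can be coupled independently. Then $C(1+(\eta\lambda^2)^{1/3})$ draws from (1) suffice, whatever the number and sizes of the blocks.

**Hard constraints:** A Gaussian restricted to a half-line has $\alpha=\infty$. Some assumption beyond convexity of $g$ is therefore needed for almost sure cancellation.

### 3.3 Proof overview

The upper bounds rest on two facts:

- **Fact 1:** Logarithmically many copies cancel with high probability, regardless of asymmetry.
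- **Fact 2:** Roughly $\alpha$ copies suffice to absorb the exceptional event.

#### 3.3.1 Fact 1: Cancellation with high probability

**Proposition 1.** *(a) Every log-concave law on $\mathbb R^d$ is $(k,\varepsilon)$-mixable for $k\ge C\log(2d/\varepsilon)$.*

*(b) Let $\nu\in\mathcal O_m$, and let $\rho$ be $1$-strongly log-concave or a point mass. Then $\nu*\rho$ is $(k,\varepsilon)$-mixable for $k\ge C\log((2+m)/\varepsilon)$.*

We realize each copy as the limit of a martingale, and correlate the driving Brownian motions so that the increments sum to zero. This is possible as long as no copy dominates the total variance in any direction.

Section 4.2 gives the proof. Appendix A derives the following consequence.

**Lemma A.** *Every $\nu\in\mathcal O_m$ has $\alpha(\nu)\le C(1+m^{2/3})$. In the setting of Corollary 1, $\alpha(\pi)\le C(\sqrt{L/\mu}+(M^2/\mu)^{1/3}+\log d)$.*

#### 3.3.2 Fact 2: Removing the exceptional event

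Call a centered law $\nu$ *$(n,k,\varepsilon)$-absorbing* if it has the following property. Whenever $\xi\le_{cx}V$ and $\mathcal L(V)\le K\nu$, we can couple $\xi$ with $X_1,\dots,X_{k-1}$ so that

$$\mathcal L(X_i)\le K\nu\ \text{ for all }i,\qquad \mathbb P\Big(n\xi=\sum_iX_i\Big)\ge1-\varepsilon.$$

**Lemma 1.** *(a) A centered log-concave law on $\mathbb R^d$ is $(n,n+1,\varepsilon)$-absorbing for $n\ge C\log(2d/\varepsilon)$.*

*(b) A centered $\nu\in\mathcal O_m$ is $(n,k,\varepsilon)$-absorbing for $n\ge C\log((2+m)/\varepsilon)$ and $k>3n$.*

**Proposition 2.** *Let $\nu$ be centered and log-concave with asymmetry $\alpha$, and let $k>n\ge\alpha+1$ be integers. Set*

$$s=\frac{\alpha+1}{n+1},\qquad\varepsilon=(8k^3)^{-1/(1-s)}.$$

*If $\nu$ is $(n,k,\varepsilon)$-absorbing, then it is $k$-mixable.*

Both statements are proved in Section 4.3.

## 4 Proofs

We first deduce the main results from the statements in Section 3.3, and then prove those statements. Theorem 1(b) is proved in Section 4.2.4.

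### 4.1 Proofs of the main results

#### 4.1.1 Some known results

**(K1)** There is a universal $C_P$ such that every log-concave law with covariance $A$ satisfies $\operatorname{Var}h\le C_P\|A\|\,\mathbb E\|\nabla h\|^2$ [17, 18].

**(K2)** If $p(x)e^{\langle x,Bx\rangle/2}$ is log-concave with $B\succ0$, then the density $p$ has covariance at most $B^{-1}$ (Brascamp–Lieb). The convolution of $a$- and $b$-strongly log-concave laws is $ab/(a+b)$-strongly log-concave. A $1$-strongly log-concave law $\pi$ satisfies $\int e^{\operatorname{dist}(x,S)^2/4}d\pi\le1/\pi(S)$ [20].

**(K3)** A log-concave law gives mass at least $1/e$ to each half-space containing its mean. If its density $p$ is isotropic, then $p(y)\ge e^{-Cd}\sup p$ for $\|y\|\le1/9$ [21, Section 5].

**(K4)** The relation $\xi\le_{cx}V$ holds if and only if some coupling has $\mathbb E[V\mid\xi]=\xi$ [22]. If no coupling of $k$ copies of $\nu$ is supported on a closed set $F$, then there are bounded Borel functions with $\sum_i\int\phi_i\,d\nu<\inf_F\sum_i\phi_i(x_i)$ [22, 23].

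**(K5)** Let $X,Y$ have densities $p,q$ and be coupled by the Brenier map. For $s\in(0,1)$, the vector $X_s=(1-s)X+sY$ has a density $p_s$ with $p_s(X_s)\le p(X)^{1-s}q(Y)^s$ almost surely. This follows from McCann's Jacobian equation [24] and concavity of $\log\det$.

**(K6)** For symmetric $H$, the map $P\mapsto\operatorname{tr}\exp(H+\log P)$ is concave on positive definite matrices (Lieb's theorem; see [19]).

#### 4.1.2 Proofs of Theorem 1(a), Theorem 2 and Corollary 1

Center $\nu$. For Theorem 1(a), take $n=\lfloor(k-1)/3\rfloor$. By Lemma A, a large enough constant in the theorem ensures $n\ge2\alpha+1$. In Proposition 2 we then have $s\le1/2$, so $\log(1/\varepsilon)\le2\log(8k^3)$. After enlarging the constant, Lemma 1(b) applies, and Proposition 2 gives the claim.

For Theorem 2, the lower bound is (2). For the upper bound, take $n=k-1$, so that $1-s=(k-1-\alpha)/k$. Lemma 1(a) applies provided that

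$$k-1\ge C\log(2d)+\frac{Ck\log(8k^3)}{k-1-\alpha}.$$

If $k-1-\alpha\ge4C\log(16dk^3)$, each term on the right is at most $k/4$. This holds whenever $k-\alpha\ge C'\log(d+\alpha)$, for a sufficiently large universal $C'$.

Corollary 1 follows from Theorem 2, Lemma A and the examples in Section 3.2. ∎

### 4.2 Analysis of high-probability cancellation

Let $\lambda$ be strongly log-concave, with a constant that will not enter any bound. For $B\succeq0$, define

$$\lambda_{\theta,B}(dx)=\mathcal Z(\theta,B)^{-1}e^{\langle\theta,x\rangle-\langle x,Bx\rangle/2}\lambda(dx),$$

and write $a(\theta,B)$ and $A(\theta,B)$ for its mean and covariance. We say that an isotropic $\lambda$ has *effective dimension at most $r$*, where $r\ge2$, if:

- **(E1)** every $A(\theta,B)$ has at most $r$ eigenvalues above $4$;
- **(E2)** for $T\ge1$, every $A(\theta,TI)$ has at most $r/(T+2)$ eigenvalues below $1/(2(T+2))$.

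**Lemma 2.** *Such a law is $(k,\varepsilon)$-mixable for $k\ge C\log(r/\varepsilon)$.*

#### 4.2.1 Proof of Proposition 1

*Part (b).* For a law in $\mathcal O_m$, integration by parts gives $I-\operatorname{Cov}X=\operatorname{Cov}(X,\nabla g(X))$. Since $\operatorname{Cov}X\preceq I$, applying Cauchy–Schwarz to each column yields

$$\|I-\operatorname{Cov}X\|_F\le m. \tag{3}$$

The law $\lambda=\nu*\rho$ is $\frac12$-strongly log-concave, so the covariance $A$ of any tilt satisfies $A\preceq2I$. Put $N=I+B$. The tilt $\lambda_{\theta,B}$ is a mixture of laws that belong to $\mathcal O_{m\|N^{-1}\|^{1/2}}$ after the map $x\mapsto N^{1/2}x$. By (3) and the law of total variance,

$$N^{1/2}AN^{1/2}\succeq I-\Delta,\qquad\|\Delta\|_F^2\le m^2\|N^{-1}\|.$$

Thus at most $4m^2\|N^{-1}\|$ eigenvalues of $N^{1/2}AN^{1/2}$ lie below $1/2$.

Let $S=\operatorname{Cov}\lambda\preceq2I$. In isotropic coordinates, a tilt has covariance $\tilde A=S^{-1/2}AS^{-1/2}\preceq2S^{-1}$. The case $B=0$ shows that at most $4m^2$ eigenvalues of $2S^{-1}$ exceed $4$, which gives (E1).

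The tilts in (E2) correspond to $B=TS^{-1}$. For these,

$$\|N^{-1}\|\le\frac2{T+2},\qquad N^{1/2}AN^{1/2}=(S+TI)^{1/2}\tilde A(S+TI)^{1/2}.$$

Each eigenvalue of the last matrix is at most $T+2$ times the corresponding eigenvalue of $\tilde A$. Hence Lemma 2 applies with $r=2+8m^2$.

*Part (a).* The property passes to weak limits with converging means, because the couplings are tight and the zero-sum event is closed. We may thus assume that $X$ has an isotropic, strongly log-concave density $p$.

Put $\delta=\varepsilon/(2k)$ and $h=c\delta/d$, and let $Y\sim\mathcal N(0,hI)$ be independent of $X$. For $\|y\|\le1/9$, log-concavity and (K3) bound the density of $(1+h)X-hy$ from below:

$$(1+h)^{-d}p\Big(\frac{x+hy}{1+h}\Big)\ge e^{-Cdh}p(x).$$

Also $\mathbb P(\|Y\|>1/9)\le81dh$. For small $c$, the centered vector $X'=(1+h)X-hY$ is therefore within total variation distance $\delta$ of $X$.

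After scaling to isotropic position, $X'$ has an independent Gaussian component of variance $\sigma^2\ge ch^3$. By total variance, its tilts satisfy $A(\theta,TI)\succeq(T+\sigma^{-2})^{-1}I$. Its effective dimension is thus at most $2d/\sigma^2\le C(dk/\varepsilon)^4$.

For $k\ge C\log(2d/\varepsilon)$, Lemma 2 makes $k$ copies of $X'$ cancel with probability $1-\varepsilon/2$. Replacing them by maximally coupled copies of $X$ costs at most $k\delta=\varepsilon/2$. ∎

#### 4.2.2 Proof of Lemma 2

**One copy.** Write $a_t,A_t$ for the mean and covariance of $\lambda_t=\lambda_{\theta_t,B_t}$, and put $\hat A_t=(1+t)A_t$. Starting from $\theta_0=0$ and $B_0=0$, run

$$d\theta_t=D_t^2a_t\,dt+D_t\,dW_t,\qquad dB_t=D_t^2\,dt,\qquad D_t=\sqrt2\,(I+\hat A_t)^{-1/2}. \tag{4}$$

The coefficients are smooth, $B_t\preceq2tI$, and $a$ is Lipschitz in $\theta$. Hence there is a unique global solution. By the standard localization identities [13, 14], $\lambda_t$ is a martingale and

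$$da_t=A_tD_t\,dW_t,\qquad dA_t=\sum_lH_l\,dW_{t,l}-A_tD_t^2A_t\,dt,$$

where $H_l=\int(x-a_t)(x-a_t)^\top\langle x-a_t,D_te_l\rangle\,d\lambda_t$.

Let $\omega_t=\lambda_{\min}(B_t)/(1+t)$. For $t>0$, (K2) gives $\hat A_t\preceq I/\omega_t$, and so $\dot B_t\succeq\frac{2\omega_t}{1+\omega_t}I$. It follows that $\omega_t$ is nondecreasing while it is at most one. Therefore

$$\|\hat A_t\|\le\max(1,1/\omega_{t_0})\qquad\text{for }t\ge t_0>0. \tag{5}$$

In particular $A_t\to0$, and $a_t$ converges to a vector with law $\lambda$.

**Coupling $k$ copies.** Put $\Gamma_i=A_t^iD_t^i$ and $\Gamma=(\Gamma_1,\dots,\Gamma_k)\in\mathbb R^{d\times kd}$. Let $\Pi=\Gamma^\top(\Gamma\Gamma^\top)^{-1}\Gamma$ and $Q=I-\Pi$. On symmetric block-diagonal matrices $E$, define the linear map

$$\Lambda(E)_i=(QEQ)_{ii}=E_i-\Pi_{ii}E_i-E_i\Pi_{ii}+(\Pi E\Pi)_{ii}. \tag{6}$$

Since $\Pi$ is a projection, $\|(\Pi E\Pi)_{ii}\|\le\|E\|\|\Pi_{ii}\|$. If $\max_i\|\Pi_{ii}\|\le1/9$, then $\|\Lambda-\mathrm{Id}\|\le1/3$. In that case $E=\Lambda^{-1}(I)$ depends smoothly on $\Gamma$ and satisfies $\frac12I\preceq E\preceq\frac32I$.

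Let $\tilde W$ be a Brownian motion in $\mathbb R^{kd}$, and drive the $k$ copies of (4) by

$$d(W^1,\dots,W^k)=QE^{1/2}\,d\tilde W. \tag{7}$$

Initially $\|\Pi_{ii}\|=1/k$. At the first time $\zeta$ when some $\|\Pi_{ii}\|$ reaches $1/9$, switch to independent increments.

By Lévy's characterization, each $W^i$ is a standard Brownian motion. Their joint covariance rate is always at most $2I$. Since $\Gamma Q=0$, we have $\sum_ia_t^i=0$ for $t\le\zeta$. It remains to bound $\mathbb P(\zeta<\infty)$, using two estimates proved in the next subsection.

**Lemma 3.** *For $p\ge3$, each copy satisfies $\mathbb P(\sup_t\|\hat A_t\|>Cp)\le re^{-p/3}$.*

**Lemma 4.** *There is a universal $b\in(0,1)$ such that, for $k\ge C$, with probability at least $1-2kre^{-ck}$ we have $\sum_i\hat A_t^i\succeq2bkI$ for all $t$.*

Note that $\Gamma_i\Gamma_i^\top=2(1+t)^{-2}\psi(\hat A_t^i)$, where $\psi(x)=x^2/(1+x)$ satisfies $bx-b^2\le\psi(x)\le x$. On the good events of both lemmas,

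$$\|\Pi_{ii}\|\le\frac{\|\psi(\hat A_t^i)\|}{\lambda_{\min}\big(\sum_j\psi(\hat A_t^j)\big)}\le\frac{Cp}{b^2k}.$$

Taking $p$ to be a small multiple of $k$ makes this less than $1/9$. Hence $\mathbb P(\zeta<\infty)\le3kre^{-ck}\le\varepsilon$. ∎

#### 4.2.3 Auxiliary lemmas for the proof of Lemma 2

*Proof of Lemma 3.* For a unit vector $v$, let $F=\mathbb E[\langle v,Y\rangle YY^\top]$, where $Y+a_t\sim\lambda_t$. Cauchy–Schwarz and (K1) give

$$\|F\|_F^2=\operatorname{Cov}(\langle v,Y\rangle,Y^\top FY)\le2C_P^{1/2}\|A_t\|^{3/2}\|F\|_F.$$

Since $\sum_l\|H_lv\|^2=\|FD_t\|_F^2$, there is a universal $C_1\ge1$ such that $\sum_lH_l^2\preceq C_1I$ while $\|A_t\|\le5$.

Let $\chi(x)=(x-4)_+^p$. Because $\chi''$ is convex, each divided difference of $\chi'$ is at most the average of $\chi''$ at the endpoints. The second derivative of $\operatorname{tr}\chi(A)$ in direction $H$ is therefore at most $\operatorname{tr}(\chi''(A)H^2)$. Moreover,

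$$\chi''(x)\le4p^2\big(\chi(x)+2^{-p}\mathbf 1_{x>4}\big).$$

By Itô's formula and (E1), the process $e^{-2C_1p^2t}(\operatorname{tr}\chi(A_t)+r2^{-p})$ is a supermartingale until $\|A_t\|$ reaches $5$. The probability that this happens by time $t_0=1/(10C_1p)$ is at most $r2^{-p}e^{p/5}\le re^{-p/3}$.

Otherwise, $\hat A_t\preceq10I$ and $D_t^2\succeq\frac2{11}I$ on $[0,t_0]$. Then $\omega_{t_0}\ge t_0/11$, and (5) completes the proof. ∎

*Proof of Lemma 4.* Fix $T\in\{4,8,16,\dots\}$. For $B\prec TI$, draw $X\sim\lambda_{\theta,B}$ and an independent standard Gaussian $G$. Define

$$\theta'=\theta+(TI-B)X+(TI-B)^{1/2}G,\qquad J(\theta,B)=\mathbb E\big(I-2(T+2)A(\theta',TI)\big)_+.$$

Given $\theta'$, the law of $X$ is $\lambda_{\theta',TI}$. By total variance,

$$0\preceq J\preceq I,\qquad 2(T+2)A(\theta,B)\succeq I-J(\theta,B). \tag{8}$$

The density of $\theta'$ relative to $\mathcal N(\theta,TI-B)$ is $\mathcal Z(\theta',TI)/\mathcal Z(\theta,B)$. Thus $\mathcal Z$ and $\mathcal ZJ$ are Gaussian convolutions of fixed functions, and both solve

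$$\partial_BF[D^2]+\tfrac12\operatorname{tr}(D^2\nabla_\theta^2F)=0$$

for every symmetric $D$. Since $a=\nabla_\theta\log\mathcal Z$, Itô's formula shows that $J_t=J(\theta_t,B_t)$ is a martingale for $1+t\le T/2$.

**The initial value.** By (E2), $\operatorname{tr}J_0\le r/(T+2)$. At time zero, $\theta'=TX+\sqrt T\,G$ has Poincaré constant at most $T^2C_P+T$. Write $A'=A(\theta',TI)\preceq I/T$. For a unit vector $v$, the function $\langle v,a(\theta',TI)\rangle$ has gradient $A'v$. Decomposing the variance of $\langle v,X\rangle$ gives

$$1\le\mathbb E\langle v,A'v\rangle+(T^2C_P+T)\,\mathbb E\|A'v\|^2\le(2+TC_P)\,\mathbb E\langle v,A'v\rangle.$$

Since $(I-2(T+2)A')_+\preceq I-TA'$, we obtain $J_0\preceq(1-c_0)I$ with $c_0=1/(2+C_P)$.

**Concentration under dependence.** Put

$$\beta=c_0/2,\qquad P_i=I+\beta J_t^i,\qquad Y_t=\tfrac12\sum_i\log P_i\succeq0,$$

and write $dP_i=\sum_lK_{il}\,dW_l^i$. The Hessian of $\operatorname{tr}\exp$ is positive semidefinite, and the joint covariance rate is at most $2I$. Hence the drift of $\operatorname{tr}e^{Y_t}$ is at most

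$$\frac14\sum_{i,l}\Big\{\operatorname{tr}\big(e^{Y_t}\,\mathrm D^2\!\log(P_i)[K_{il},K_{il}]\big)+\mathrm D^2\!\operatorname{tr}\exp(Y_t)[L_{il},L_{il}]\Big\},$$

where $L_{il}=\mathrm D\log(P_i)[K_{il}]$. Each bracket is the second derivative at $\tau=0$ of

$$\operatorname{tr}\exp\big(Y_t-\log P_i+\log(P_i+\tau K_{il})\big),$$

which is nonpositive by (K6). So $\operatorname{tr}(e^{Y_t}-I)$ is a nonnegative supermartingale. Its initial value is at most

$$e^{\|Y_0\|}\operatorname{tr}Y_0\le\frac{kr}{T+2}\,e^{k\beta(1-c_0)/2}.$$

Now $\log(1+\beta x)\ge\beta(1-\beta/2)x$ on $[0,1]$. Thus $\|\sum_iJ_t^i\|\ge k(1-c_0/2)$ implies $\|Y_t\|\ge k\beta(1-3c_0/4)/2$. For $k\ge C$, the maximal inequality bounds the probability that this ever occurs by $\frac{2kr}{T+2}e^{-kc_0^2/16}$.

Off this event, (8) gives $\sum_i\hat A_t^i\succeq(c_0k/24)I$ whenever $T/4\le1+t\le T/2$. Summing over $T$ proves the lemma with $b=c_0/48$. ∎

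#### 4.2.4 Proof of Theorem 1(b)

Run the same construction on the centered law $\nu\in\mathcal O_m$, now with $D_t=I$. By (3), $\|(1+t)\Gamma_i-I\|\le m$ at all times. Thus $(1+t)\Gamma/\sqrt k$ is within $m$ of $(I,\dots,I)/\sqrt k$, whose rows are orthonormal. For small $m$, the map (6) is consequently within $Cm$ of

$$\Lambda_0(E)_i=\Big(1-\frac2k\Big)E_i+\frac1{k^2}\sum_jE_j.$$

For $k\ge3$, its inverse is

$$\Lambda_0^{-1}(F)_i=\frac k{k-2}\Big(F_i-\frac1{k(k-1)}\sum_jF_j\Big).$$

This inverse has norm at most $9/2$ and maps $I$ to $\frac k{k-1}I$. If $m\le c$, then $E=\Lambda^{-1}(I)\succeq I/2$ at all times. The coupling (7) can therefore be run forever, and $\sum_ia_\infty^i=0$ almost surely. ∎

### 4.3 Removing the exceptional event

#### 4.3.1 Proof of Lemma 1

The conclusion passes to weak limits. Approximating $\xi$ by conditional expectations, we may assume that it takes values $z_1,\dots,z_q$ with positive probabilities $w_1,\dots,w_q$. By (K4), there are functions $h_j\ge0$ with

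$$\sum_jh_j\le1,\qquad\int(1,x)h_j\,d\nu=K^{-1}w_j(1,z_j).$$

For $\tau\in(0,1)$, put $h_j^\tau=(1-\tau)h_j+\tau/(q+1)$. Following [12], minimize over affine functions $\ell_1,\dots,\ell_q$ the quantity

$$\int\Big[\log\Big(1+\sum_je^{\ell_j}\Big)-\sum_j\ell_jh_j^\tau\Big]d\nu\ \ge\ \tau\int\Big[\max(0,\ell_1,\dots,\ell_q)-\frac{\sum_j\ell_j}{q+1}\Big]d\nu.$$

The right side is positively homogeneous and vanishes only when all $\ell_j=0$, so a minimizer exists. At the minimizer, the log-concave functions $\tilde h_j=e^{\ell_j}/(1+\sum_ie^{\ell_i})$ have the same integrals against $(1,x)\nu$ as the $h_j^\tau$.

Choose $j$ with probability proportional to $\int\tilde h_j\,d\nu$. Let $\rho_j\propto\tilde h_j\nu$, and let $\xi_\tau$ be its mean. As $\tau\to0$, the vector $\xi_\tau$ converges in law to $\xi$, and the mixture of the $\rho_j$ is at most $(K+o(1))\nu$.

For part (a), apply Proposition 1(a) to $n$ copies of $\rho_j$, conditionally on $j$. Their sum is $n\xi_\tau$ with probability at least $1-\varepsilon$.

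For part (b), note that $\rho_j$ is $1$-strongly log-concave. Apply Proposition 1(b), with error $\varepsilon/2$, to $n$ copies of $\nu*\rho_j$, and split each copy into its two summands. Apply it again to make the remaining $k-1-2n\ge n$ copies of $\nu$ cancel.

In both cases, let $\tau\to0$. ∎

#### 4.3.2 Proof of Proposition 2

Suppose that $\nu$ is not $k$-mixable. Symmetrizing the functions in (K4) and subtracting a constant gives a bounded $\phi$ such that

$$\int\phi\,d\nu<0,\qquad\sum_{i=1}^k\phi(x_i)\ge0\quad\text{whenever }\sum_{i=1}^kx_i=0. \tag{9}$$

Subtracting a linear function preserves (9). Choose one that minimizes $N:=\int\phi_-\,d\nu$, which is possible by coercivity. Then $N>\int\phi_+\,d\nu\ge0$. Define

$$\Psi(\delta)=\sup\Big\{\int\phi_-\,d\gamma:\ 0\le\gamma\le\nu,\ \gamma(\mathbb R^d)\le\delta\Big\}.$$

Since $\phi$ is integrable, $\Psi(\delta)\to0$ as $\delta\to0$. We derive incompatible lower and upper bounds on $\Psi(\varepsilon)$.

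**Lower bound.** Consider the vectors $\int xw\,d\nu$ with $\mathbf 1_{\phi<0}\le w\le\mathbf 1_{\phi\le0}$. They form a compact convex set. Its support function is the directional derivative of the minimized objective, and so is nonnegative. Hence some such $w$ has $\int xw\,d\nu=0$.

Let $Y$ have density $1+(w-\int w\,d\nu)/k$ relative to $\nu$. It is centered, and $\mathbb E\phi(Y)\le-N/k$. For $X\sim\nu$ and convex $\Phi\ge0$ with $\Phi(0)=0$,

$$\mathbb E\Phi(-Y/n)\le(1+1/k)\,\mathbb E\Phi(-X/n)\le\mathbb E\Phi\big(-(1+1/k)X/n\big)\le\mathbb E\Phi(X),$$

where the last step uses $n\ge(1+1/k)\alpha$. Thus $-Y/n\le_{cx}X$.

Absorption with $K=1$ gives $X_i\sim\nu$ with $Y+\sum_iX_i=0$ outside an event of probability at most $\varepsilon$. Taking expectations in (9) yields $-N/k\ge-(k+1)\Psi(\varepsilon)$. Therefore

$$\Psi(\varepsilon)\ge\frac N{2k^2}. \tag{10}$$

**Upper bound.** Let $\gamma\le\nu$ have mass $\delta>0$ and be concentrated on $\{\phi<0\}$. Couple $X\sim\nu$ with $Y\sim\gamma/\delta$ by the Brenier map. By (K5) and log-concavity, $Y'=(1-s)X+sY$ has law at most $\delta^{-s}\nu$.

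By (K4), some Markov kernel preserves $\nu$ and has mean $-x/\alpha$ at $\nu$-almost every $x$. Apply it to $Y'$ to obtain $Y''$, whose law is also at most $\delta^{-s}\nu$.

Since $sn=1-s+\alpha$, we can use an independent coin to set $V=X$ with probability $(1-s)/(sn)$, and $V=Y''$ with probability $\alpha/(sn)$. Then

$$\mathcal L(V)\le\delta^{-s}\nu,\qquad\mathbb E[V\mid X,Y]=\frac{(1-s)X-Y'}{sn}=-\frac Yn.$$

Absorption gives vectors $X_i$ with laws at most $\delta^{-s}\nu$, such that $Y+\sum_iX_i=0$ with probability at least $1-\varepsilon$. On that event, (9) gives $\phi_-(Y)\le\sum_i\phi_+(X_i)$. Taking expectations and multiplying by $\delta$,

$$\int\phi_-\,d\gamma\le k\delta^{1-s}N+\Psi(\varepsilon\delta).$$

The right side increases with $\delta$, so it also bounds $\Psi(\delta)$. Iterating from $\delta=\varepsilon$ gives

$$\Psi(\varepsilon)\le kN\sum_{j\ge1}(8k^3)^{-j}\le\frac N{4k^2}.$$

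This contradicts (10). ∎

## 5 Conclusion

The approximate antithetic coupling of [2] can be made exact with a number of draws that does not depend on the dimension. That number has worst-case order $1+(\eta M^2)^{1/3}$, already attained by a one-dimensional Laplace prior. For general log-concave laws, asymmetry in convex order determines the number up to an additive logarithm.

Two questions remain. We do not know whether the logarithm in Theorem 2, or the term $\log d$ in Corollary 1, is necessary. Also, Proposition 2 is nonconstructive. The coupling in Theorem 1(b) is an explicit diffusion built from derivatives of the oracle's partition function, and it would be useful to have a similar construction for large $\eta M^2$.

## A Asymmetry bounds for composite potentials

This appendix proves Lemma A. Rescale and translate so that $\pi\propto e^{-f-g}$ is centered, $f$ is $1$-strongly convex and $\kappa$-smooth, and $g$ is $m$-Lipschitz. Thus $\kappa=L/\mu$ and $m=M/\sqrt\mu$.

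Set $r=2d$ in general, and $r=2+m$ with $\kappa=1$ for the class $\mathcal O_m$. Fix a convex $\Phi\ge0$ with $\Phi(0)=0$ and $\mathbb E\Phi(X)=1$, where $X\sim\pi$. It suffices to show that $\mathbb E\Phi(-X/a)\le1$ for some $a\le C(\sqrt\kappa+m^{2/3}+\log r)$ not depending on $\Phi$.

**A pointwise bound.** For each $y$, we have $\Phi\ge\Phi(y)$ on a half-space $H$ containing $y$. Hence $\Phi(y)\le1/\pi(H)$, while (K3) gives $\mathbb P(X+y\in H)\ge1/e$. Since $\mathbb E\nabla f(X)=-\mathbb E\nabla g(X)$,

$$D_{\mathrm{KL}}(\mathcal L(X+y)\,\|\,\pi)\le2m\|y\|+\kappa\|y\|^2/2.$$

By data processing, the left side is at least $e^{-1}\log(1/\pi(H))-\log2$. Therefore

$$\Phi(y)\le\exp\big(2+6m\|y\|+2\kappa\|y\|^2\big). \tag{11}$$

**The typical event.** Let $\varepsilon=e^{-2m^{2/3}}/288$. Proposition 1 gives $n\le C(m^{2/3}+\log r)$ further copies of $X$, such that $X+\sum_{i\le n}X_i=0$ on an event $\mathcal G$ of probability at least $1-\varepsilon$. By Jensen's inequality, $\mathbb E[\Phi(-X/n);\mathcal G]\le1$. With

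$$a=\max\big(2n,\ 12\sqrt\kappa,\ 24m^{2/3}\big),$$

it follows that $\mathbb E[\Phi(-X/a);\mathcal G]\le1/2$.

**The exceptional event.** By Markov's inequality, $S=\{x:\Phi(-x/n)\le4\}$ has $\pi(S)\ge1/2$. Let $X^*$ be the nearest point of $S$ to $X$, and put $R=\|X-X^*\|$. By (K2), $\mathbb Ee^{R^2/4}\le2$. Convexity and (11) give

$$\Phi(-X/a)\le\tfrac12\Phi(-2X^*/a)+\tfrac12\Phi\big(2(X^*-X)/a\big)\le2+\tfrac12e^{2+12mR/a+8\kappa R^2/a^2}.$$

Our choice of $a$ ensures that $12mR/a\le m^{2/3}+R^2/16$ and $8\kappa/a^2\le1/16$. The last display is thus at most $6e^{m^{2/3}+R^2/8}$. By Cauchy–Schwarz,

$$\mathbb E[\Phi(-X/a);\mathcal G^c]\le6e^{m^{2/3}}\sqrt{2\varepsilon}=\tfrac12.$$

Adding the two contributions gives $\alpha(\pi)\le a$. ∎
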